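# Sharp Sensitivity and Order-Optimal Noise for Topology Privacy in Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Suppose that $N$ agents run discrete time consensus with a symmetric stochastic weight matrix and report their response to an impulse at one agent. The non-consensus eigenvalues have modulus at most a known $\rho<1$, and changes of spectral norm at most $\beta$ in the matrix must be hidden. Katewa, Chakrabortty and Gupta bounded the $\ell_1$ sensitivity of the outputs by a quantity linear in $N$. We determine this sensitivity up to absolute constants for all $N$, $\beta$, $\rho$ and all horizons. For fixed $\beta$ and $\rho$ it is $O(\log N)$. For $\epsilon\le1$, we then determine, up to absolute constants, the least worst-case $\ell_1$ error with which any $\epsilon$-differentially private mechanism can release the outputs. It has the order of the sensitivity at radius $N\beta/\epsilon$. This error is attained by time-correlated noise that the agents generate independently, followed by simple post-processing.

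## I. Introduction

The transient response of a consensus network carries enough information to identify its weights. An operator who collects this response for monitoring therefore exposes the topology to anyone who can read the collected data. Differential Privacy (DP) [3] limits the exposure by randomizing the reports. The design question is how much distortion this requires.

Katewa, Chakrabortty and Gupta [1] formulated this problem in the framework of Le Ny and Pappas [4]. Their agents add white Laplace noise in proportion to the sensitivity $\Delta_\beta$ of the map from the topology to the outputs. For a unit impulse followed by $T$ observed steps, their main result [1, Theorem 3.6] is

$$\Delta_\beta\le 2(N-1)\beta\sum_{k=1}^{T}k\rho^{k-1}. \tag{1}$$

It leaves open the true size of the sensitivity, and whether a different mechanism can be more accurate.

The same authors carried the sensitivity approach to general linear multi-agent systems in [2]. Privacy of a graph filter driven by random inputs is studied in [5], and feedback that defeats topology identification is designed in [6]. Graph diffusions are released under the change of a single edge in [7] and [8]. These works use other models or privacy notions. To our knowledge, matching upper and lower bounds for the model of [1] have not been obtained, either for the sensitivity or for the error.

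This paper makes three contributions for that model.

1. Theorem 3.4 gives the sensitivity up to absolute constants for all parameter values. Its explicit upper bound is always smaller than (1) by a factor of at least $2\sqrt{N-1}$. For even $N$, the bound is asymptotically exact as $\beta\to0$.
2. Theorems 3.7 and 3.8 give a correlated noise mechanism and show that, for $\epsilon\le1$, its worst-case $\ell_1$ output error after post-processing is optimal up to an absolute constant. The comparison includes all centralized and noncausal $\epsilon$-DP mechanisms.
3. Proposition 3.9 shows that white Laplace noise can miss this optimum by an unbounded factor, even with exact calibration and arbitrary filtering. No better sensitivity bound could therefore replace the new mechanism.

Several tools are borrowed. The telescoping estimate for matrix powers is routine. Packing lower bounds for DP follow Hardt and Talwar [9], and the delayed mixing of walks on tree-like graphs is well known [10]. Noise shaping appears in [4], dyadic noise in [11], [12], and wavelet noise in [13]. Our noise has the form of Lévy's midpoint construction. The new ingredients are two families of hard topologies and a second difference estimate that avoids the logarithmic losses usual in dyadic mechanisms.

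## II. Problem Formulation

### A. Mathematical Notation

We write $\|\cdot\|_p$ for vector norms and their induced matrix norms, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. Let $J=\mathbf 1\mathbf 1^\top/N$, $\ln_+x=\max\{\ln x,0\}$ and $S_r(T)=\sum_{k=1}^Tkr^{k-1}$. The law $Lap(c)$ has density $e^{-|x|/c}/(2c)$ and mean absolute value $c$. Hamming distance is denoted by $\mathrm{Ham}$. The relation $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

### B. Consensus Algorithm

After an impulse at agent 1, the state follows $x(k+1)=Px(k)$ with $x(0)=e_1$. The outputs are

$$y_P(k)=P^ke_1,\qquad 1\le k\le T,$$

where $T$ is a positive integer or $\infty$. Our horizon $T$ corresponds to $T+1$ in [1].

**Assumptions A1:**

(i) $N\ge2$, and $P$ is symmetric with nonnegative entries and unit row sums.

(ii) $\|P-J\|_2\le\rho$ for a public constant $\rho\in(0,1)$, called $\rho_{max}$ in [1].

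These matrices form a convex set $\mathcal P$. Each $y_P(k)$ is a probability vector, and $P^k=J+(P-J)^k$ for $k\ge1$.

### C. Differential Privacy and Output Error

**Definition 2.1 (Sensitivity):** Topologies $P,Q\in\mathcal P$ are $\beta$-adjacent, where $\beta>0$, if $\|P-Q\|_2\le\beta$. Put

$$d(P,Q)=\sum_{k=1}^T\|y_P(k)-y_Q(k)\|_1 .$$

The sensitivity $\Delta_\beta$ is the supremum of $d(P,Q)$ over $\beta$-adjacent pairs.

**Definition 2.2 (Privacy and error):** A mechanism assigns a random sequence $\hat y_P$ to each $P\in\mathcal P$. It is $\epsilon$-DP if $\mathbb P[\hat y_P\in S]\le e^\epsilon\,\mathbb P[\hat y_Q\in S]$ for all measurable $S$ and all $\beta$-adjacent $P,Q$. Its error is

$$\sup_{P\in\mathcal P}\ \mathbb E\sum_{k=1}^T\|\hat y_P(k)-y_P(k)\|_1 .$$

The infimum of the error over all $\epsilon$-DP mechanisms is denoted by $\mathcal E$.

For finite $T$, the *white mechanism* of [1] adds independent $Lap(c)$ noise to every entry. The largest log-ratio of its output densities under $P$ and $Q$ is $d(P,Q)/c$. Hence it is $\epsilon$-DP if and only if $c\ge\Delta_\beta/\epsilon$.

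**Remark 2.3:** In [1], $P$ also has a positive diagonal and $(P,e_1)$ is controllable. Such matrices are dense in $\mathcal P$. Indeed, mixing with $J$ moves a matrix into the relative interior of $\mathcal P$. The controllability determinant is a polynomial on the affine hull of $\mathcal P$, and it is nonzero at a path starting from agent 1. Each lower bound below uses finitely many matrices, and its adjacency constraints can be made strict at arbitrarily small cost. Since $d$ is continuous, our results also hold for the smaller class.

**Problem Objective:** Determine $\Delta_\beta$ and $\mathcal E$ up to absolute constants, and construct a mechanism with error of order $\mathcal E$.

## III. Differential Privacy Mechanism

Both answers are expressed through one function. Define

$$\tau=\min\Big\{T,\frac1{1-\rho}\Big\},\qquad \theta=\theta(\beta)=\sqrt N\min\{\beta\tau,\rho\},$$

$$\Phi(\beta)=\min\Big\{T,\ \tau\min\{\theta,1\}+\frac{\ln_+\theta}{\ln(1/\rho)}\Big\}. \tag{2}$$

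For $\rho\ge1/2$, this reduces to $\Phi(\beta)\asymp\min\{T,\tau\ln(1+\theta)\}$.

### A. Characterizing the Sensitivity

We begin with a summation used in both upper bounds.

**Lemma 3.1:** For $1\le k\le T$ we have $k\rho^{(k-1)/2}\le2\tau$. Moreover,

$$\sum_{k=1}^T\min\{1,\theta\rho^{(k-1)/2}\}\le3\Phi(\beta).$$

*Proof:* Since $1-\sqrt\rho\ge(1-\rho)/2$, we have $\sum_{k=1}^T\rho^{(k-1)/2}\le2\tau$. The terms decrease, which gives the first claim.

The displayed sum is at most $T$, and also at most $2\tau\theta$. This settles the case $\theta\le1$. If $\theta>1$, bound the first $\lceil2\ln\theta/\ln(1/\rho)\rceil$ terms by one each. The others sum to at most $2\tau$, and $\tau\ge1$. ∎

The first hard family spreads a small perturbation over all agents.

**Lemma 3.2:** Let $m=\lfloor N/2\rfloor$, $0<a\le\rho$ and $0<\delta\le\min\{a,(1-a)/(3\sqrt N)\}$. There are pairwise $\delta$-adjacent matrices $P_\sigma\in\mathcal P$, indexed by $\sigma\in\{\pm1\}^m$, such that

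$$y_{P_\sigma}(k)=z(k)+\frac{\psi_k}{2}\sum_{i=1}^m\sigma_i(e_{2i-1}-e_{2i}),\qquad \psi_k=\big(a^k-(a-\delta)^k\big)\sqrt{\frac{N-1}{2mN}}, \tag{3}$$

where $z(k)$ does not depend on $\sigma$.

The hypotheses hold if $a=a_*:=\min\{\rho,1-1/(2T)\}$ and $0<\delta\le\min\{\rho/2,1/(24\tau\sqrt N)\}$. In that case

$$d(P_\sigma,P_{\sigma'})\ge\frac{\mathrm{Ham}(\sigma,\sigma')}{m}\cdot\frac{\sqrt N\delta\tau^2}{128}. \tag{4}$$

*Proof:* Consider the following unit vectors in $\mathbf 1^\perp$:

$$u=\frac{e_1-\mathbf 1/N}{\sqrt{1-1/N}},\qquad v_\sigma=\frac1{\sqrt{2m}}\sum_{i=1}^m\sigma_i(e_{2i-1}-e_{2i}).$$

If $\sigma_1=-1$, then $u^\top v_\sigma<0$, so $w=u-v_\sigma$ has $\|w\|_2^2\ge2$. Set $R_\sigma=I-J-2ww^\top/\|w\|_2^2$. If $\sigma_1=1$, set $R_\sigma=-R_{-\sigma}$. In both cases $R_\sigma$ is symmetric and

$$R_\sigma\mathbf 1=0,\qquad R_\sigma^2=I-J,\qquad R_\sigma u=v_\sigma .$$

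Every entry of $w$ has modulus at most $2$, and $|w_j|\le(1+\sqrt2)/\sqrt N$ for $j\ne1$. So the off-diagonal entries of $R_\sigma$ have modulus at most $6/\sqrt N$. Define

$$P_\sigma=J+\Big(a-\frac\delta2\Big)(I-J)+\frac\delta2R_\sigma .$$

Its eigenvalues on $\mathbf 1^\perp$ belong to $\{a,a-\delta\}\subset[0,\rho]$. It is thus positive semidefinite, and its diagonal is nonnegative. Its other entries are at least $(1-a)/N-3\delta/\sqrt N\ge0$. Therefore $P_\sigma\in\mathcal P$, and $\|P_\sigma-P_{\sigma'}\|_2\le\delta$. Equation (3) follows from

$$P_\sigma^k=J+\frac{a^k+(a-\delta)^k}2(I-J)+\frac{a^k-(a-\delta)^k}2R_\sigma .$$

Since $a^k-(a-\delta)^k\ge k\delta(a-\delta)^{k-1}$, it gives

$$d(P_\sigma,P_{\sigma'})\ge\frac{\mathrm{Ham}(\sigma,\sigma')}m\sqrt{\frac{2m(N-1)}N}\ \delta\,S_{a-\delta}(T). \tag{5}$$

For the last assertion, note that $a_*\ge\rho/2$ and $1/(2\tau)\le1-a_*\le1/\tau$. These inequalities give the hypotheses. Bernoulli's inequality gives $(a_*-\delta)^{k-1}\ge1-2(k-1)/\tau\ge1/2$ for $k\le\lceil\tau/4\rceil$. Hence $S_{a_*-\delta}(T)\ge\tau^2/64$. The square root in (5) is at least $\sqrt N/2$, which proves (4). ∎

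This family accounts for the term $\tau\min\{\theta,1\}$ in (2). To obtain the logarithmic term, we route the impulse into different trees.

**Lemma 3.3:** Let $c_0=10^{-9}$. For every $\beta>0$ there are an integer $m\in[1,N]$ and a finite family $\mathcal F\subset\mathcal P$, with $|\mathcal F|\ge e^{m/8}$, whose distinct members satisfy

$$\|P-Q\|_2\le\frac{\beta m}{8N},\qquad d(P,Q)\ge c_0\Phi(\beta).$$

*Proof:* By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Greedy selection therefore gives a set $\Sigma_m$ of at least $e^{m/8}$ sign vectors at pairwise distances exceeding $m/4$. This is the Varshamov–Gilbert argument [14].

Put $\Lambda=\ln_+\theta/\ln(1/\rho)$ and $M=\min\{T,\Lambda\}$. Then $\Phi(\beta)\le\tau\min\{\theta,1\}+M$.

*Case 1: $M<10^4\tau$.* Since $M=0$ when $\theta\le1$, we have $\Phi(\beta)\le10001\,\tau\min\{\theta,1\}$. Use Lemma 3.2 with $a=a_*$, $\delta=\min\{\theta,1\}/(24\tau\sqrt N)$ and $\sigma\in\Sigma_m$. As $m\ge N/3$, we have $\delta\le\beta/24\le\beta m/(8N)$. By (4), the separation is at least $\tau\min\{\theta,1\}/12288\ge c_0\Phi(\beta)$.

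*Case 2: $M\ge10^4\tau$.* Now $\tau=1/(1-\rho)$ and $\Phi(\beta)\le2M$.

*Parameters.* Set

$$\rho_0=\min\{\rho,1/2\},\qquad r=\frac{1-\rho}{1-\rho_0},\qquad b=\lceil16/\rho_0^2\rceil .$$

Then $1/\tau\le r\le\min\{1,2/\tau\}$ and $64\le b\le\rho_0^{-7}$. Considering $\rho\le1/2$ and $\rho>1/2$ separately gives $r\ln(1/\rho_0)\le2\ln(1/\rho)$. Consequently,

$$\log_b\theta\ge r\Lambda/14>700 .$$

Take $m=\lceil N/\sqrt\theta\rceil$ and $L=\lfloor(\log_b\theta)/3\rfloor$. Using $\theta\le\sqrt N$, we obtain

$$b+1\le m\le N,\qquad L\ge r\Lambda/56,\qquad 1+4mb^L\le10N\theta^{-1/6}\le N .$$

*Construction.* Among the agents other than 1, place $2m$ disjoint complete $b$-ary trees of depth $L$, labeled $(i,\pm1)$ for $1\le i\le m$. They fit because each has at most $2b^L$ vertices. Define a symmetric nonnegative matrix $W_\sigma$ as follows.

- Each tree edge has weight $1/(b+1)$.
- Agent 1 is joined to the root of each tree $(i,\sigma_i)$ with weight $1/m$.
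- Each of the $2m$ roots has a loop that brings its row sum to one.

The adjacency matrix of the forest is the sum of its parent-to-child matrix and the transpose, each of norm $\sqrt b$. Thus

$$\|W_\sigma\|_2\le\frac{2\sqrt b}{b+1}+\frac1{\sqrt m}+\frac1{b+1}\le\frac4{\sqrt b}\le\rho_0 .$$

The vector $g=\mathbf 1-W_\sigma\mathbf 1$ is nonnegative, nonzero and independent of $\sigma$. It is supported on the leaves and the unused agents. Hence $K_\sigma=W_\sigma+gg^\top/(\mathbf 1^\top g)$ is symmetric and stochastic.

The added matrix is positive semidefinite of rank one. So all eigenvalues of $K_\sigma$ are at least $-\rho_0$, and at most one exceeds $\rho_0$. That one is the eigenvalue $1$, which shows $\|K_\sigma-J\|_2\le\rho_0$. Since $1-r+r\rho_0=\rho$,

$$P_\sigma=(1-r)I+rK_\sigma\in\mathcal P .$$

Let $\mathcal F=\{P_\sigma:\sigma\in\Sigma_m\}$.

*Adjacency.* Only the edges at agent 1 and the root loops depend on $\sigma$. Therefore

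$$\|P_\sigma-P_{\sigma'}\|_2\le r\Big(\frac2{\sqrt m}+\frac1m\Big)\le\frac6{\tau\sqrt m}\le\frac{\beta m}{8N}.$$

The last step uses $\beta\tau\ge\theta/\sqrt N$, which gives $\beta\tau m^{3/2}\ge N\theta^{1/4}\ge48N$.

*Separation.* The vector $y_{P_\sigma}(k)$ is the law at time $k$ of a walk from agent 1. At each step, the walk makes a $K_\sigma$-move with probability $r$ and otherwise waits. Fix an integer $k\in[\tau,M/1400]$.

The probability of more than $L$ moves by time $k$ is at most $kr/L\le0.04$. All entries in the first column of $K_\sigma$ are at most $1/m$. So the probability of being at agent 1 at time $k$ is at most $(1-r)^k+1/m<0.4$.

Outside these two events, the walk has not reached a leaf and lies in one of the $m$ trees selected by $\sigma$. By symmetry, these trees are equally likely. Let $Z$ be the union of the trees selected by $\sigma$ but not by $\sigma'$. Under $P_\sigma$, its probability is at least $(1-0.4-0.04)/4=0.14$. Under $P_{\sigma'}$, its probability is at most $0.04$.

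Thus $\|y_{P_\sigma}(k)-y_{P_{\sigma'}}(k)\|_1\ge0.1$. There are at least $M/1400-\tau-1\ge M/2000$ such times $k$, so $d(P_\sigma,P_{\sigma'})\ge\Phi(\beta)/40000$. ∎

We can now state the improvement of (1).

**Theorem 3.4:** Under A1, for all $\beta>0$ and $1\le T\le\infty$,

$$c_0\Phi(\beta)\ \le\ \Delta_\beta\ \le\ \bar\Delta_\beta:=\sum_{k=1}^T\min\Big\{2,\ \sqrt{N-1}\,\rho^{k-1}\min\{k\beta,2\rho\}\Big\}\ \le\ 6\Phi(\beta). \tag{6}$$

If $N$ is even and $\beta\le\min\{\rho,(1-\rho)/(3\sqrt N)\}$, then

$$\sqrt{N-1}\,\beta S_{\rho-\beta}(T)\le\Delta_\beta\le\sqrt{N-1}\,\beta S_\rho(T). \tag{7}$$

*Proof:* For $\beta$-adjacent $P,Q$, put $A=P-J$ and $B=Q-J$. The identity

$$A^k-B^k=\sum_{t=0}^{k-1}A^t(A-B)B^{k-1-t} \tag{8}$$

and the triangle inequality give $\|A^k-B^k\|_2\le\rho^{k-1}\min\{k\beta,2\rho\}$.

The output difference is $(A^k-B^k)(e_1-\mathbf 1/N)$, and $\|e_1-\mathbf 1/N\|_2=\sqrt{1-1/N}$. Its $\ell_1$ norm is at most $\sqrt N$ times its $\ell_2$ norm. That norm is also at most $2$, because both outputs are probability vectors. This proves $\Delta_\beta\le\bar\Delta_\beta$, and with it the upper bound in (7).

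By Lemma 3.1, the $k$th term of $\bar\Delta_\beta$ is at most $2\min\{1,\theta\rho^{(k-1)/2}\}$, and so $\bar\Delta_\beta\le6\Phi(\beta)$.

The family in Lemma 3.3 has at least two members, and any two give the lower bound in (6). For the lower bound in (7), use (5) with $a=\rho$, $\delta=\beta$ and $\sigma'=-\sigma$. ∎

**Remark 3.5:**

- The bound in [1] allows an output matrix $C$ and a general initial state through the factor $\|C\|_1\|x(0)\|_1$. Our upper bounds extend with the same factor, by linearity and the invariance of $\mathcal P$ under relabeling.
- For fixed $\beta$ and $\rho$ and $T=\infty$, the sensitivity has order $\ln N$, whereas (1) has order $N$.

### B. A Correlated Noise Mechanism

White noise spends privacy on every sample separately. However, the even and odd subsequences of the output are generated by the positive semidefinite matrix $(P-J)^2$, and they have small second differences. We exploit this by adding noise to the errors of midpoint interpolation.

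Let $H$ be the power of two with $\tau\le H<2\tau$. An integer $j\ge0$ has *level* $0$ if $H$ divides it. It has level $l\in\{1,\dots,\log_2H\}$ if it is an odd multiple of $h=H/2^l$. For a sequence $z$, define

$$(\mathcal Dz)(j)=\begin{cases}z(j),& j\text{ of level }0,\\ z(j)-\tfrac12\big(z(j-h)+z(j+h)\big),& j\text{ of level }l\ge1.\end{cases}$$

The points $j\pm h$ have smaller level than $j$. Hence $\mathcal D$ can be inverted one level at a time.

**Lemma 3.6:** Let $X,Y$ be symmetric with spectra in $[0,e^{-1/\tau}]$, and let $\|u\|_2,\|v\|_2\le1$. Suppose that $\|X-Y\|_2\le\delta$ and $\|u-v\|_2\le\delta$. Then $z(j)=X^ju-Y^jv$ satisfies, at every level $l$,

$$\sum_{j\text{ of level }l}\|(\mathcal Dz)(j)\|_2\le2H\delta\,2^{-l}(l+2)^2 .$$

*Proof:* Put $h=H/2^l$, $U=X^h$, $V=Y^h$ and $E=U-V$. By (8), $\|E\|_2\le h\delta$.

For $l=0$, both $U$ and $V$ have norm at most $e^{-1}$. Hence $\|z(qH)\|_2\le qe^{-(q-1)}H\delta+e^{-q}\delta$. The sum over $q\ge0$ is less than $8H\delta$.

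For $l\ge1$, write $j=(q+1)h$ with $q$ even. Then

$$-2(\mathcal Dz)(j)=\big[U^q(I-U)^2-V^q(I-V)^2\big]u+V^q(I-V)^2(u-v). \tag{9}$$

Let $F_q(x)=x^q(1-x)$. We use the identity

$$U^q(I-U)^2-V^q(I-V)^2=\sum_{t=0}^{q-1}F_t(U)\,E\,F_{q-1-t}(V)-F_q(U)E-EF_q(V), \tag{10}$$

which does not require $U$ and $V$ to commute. Indeed, by (8) the sum equals

$$(I-U)(U^q-V^q)(I-V)=F_q(U)(I-V)-(I-U)F_q(V).$$

Substituting $I-V=(I-U)+E$ in the first term and $I-U=(I-V)-E$ in the second gives (10).

Put $t_0=h/\tau$, $\gamma_q=\max_{0\le x\le e^{-t_0}}F_q(x)$ and $G=\sum_{q\ge0}\gamma_q\ge1$. We always have $\gamma_q\le1/(q+1)$. Also $F_q(e^{-t})\le te^{-qt}$, and the right side decreases for $t\ge1/q$. For $q\ge2^l\ge1/t_0$, this gives $\gamma_q\le t_0e^{-qt_0}$. Therefore

$$G\le\sum_{q<2^l}\frac1{q+1}+\frac{t_0}{e^{t_0}-1}\le l+2 .$$

By the spectral theorem, $\|F_q(U)\|_2,\|F_q(V)\|_2\le\gamma_q$. Take norms in (9) and (10) and sum over all $q\ge0$. The sum in the lemma is then at most

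$$\tfrac12\big[h\delta(G^2+2G)+\delta G\big]\le2h\delta G^2\le2h\delta(l+2)^2 .\qquad∎$$

To define the noise, set

$$\lambda=\rho e^{1/(2\tau)},\qquad s=\frac{528\sqrt NH\beta}{\lambda\epsilon}.$$

For each $p\in\{1,2\}$ and $j\ge0$, agent $i$ independently draws $\xi_{i,p}(j)\sim Lap\big(s(3/4)^l\big)$, where $l$ is the level of $j$. It computes $\eta_{i,p}=\mathcal D^{-1}\xi_{i,p}$ and transmits

$$\tilde y_i(k)=y_i(k)+n_i(k),\qquad n_i(k)=\lambda^k\eta_{i,p}(j)\quad\text{for }k=2j+p. \tag{11}$$

The noise does not depend on the measurements and can be drawn one block in advance. Thus (11) is causal and needs no communication among the agents.

**Theorem 3.7:** Under A1, the mechanism (11) is $\epsilon$-DP for every $\epsilon>0$. For every agent $i$ and $1\le k\le T$,

$$\mathbb E|n_i(k)|\le7000\,\frac{\sqrt N\beta\tau}{\epsilon}\,\rho^{(k-1)/2}. \tag{12}$$

*Proof:* Put $A_P=(P-J)/\lambda$, so that $\|A_P\|_2\le e^{-1/(2\tau)}$. Define $w_{P,p}(j)=(A_P^2)^jA_P^pe_1$. For $k=2j+p$,

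$$\tilde y(k)=\mathbf 1/N+\lambda^k\big[\mathcal D^{-1}(\mathcal Dw_{P,p}+\xi_p)\big](j).$$

It therefore suffices to show that the array $(\mathcal Dw_{P,p}+\xi_p)_{p=1,2}$ is $\epsilon$-DP.

For $\beta$-adjacent $P,Q$, apply Lemma 3.6 with $X=A_P^2$, $Y=A_Q^2$, $u=A_P^pe_1$, $v=A_Q^pe_1$ and $\delta=2\beta/\lambda$. Use $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$ and add the two values of $p$. The sum of the absolute shifts of all coordinates, each divided by its Laplace scale, is at most

$$\frac{4\sqrt NH\delta}{s}\sum_{l\ge0}\Big(\frac23\Big)^l(l+2)^2=\frac{264\sqrt NH\delta}{s}=\epsilon .$$

So the density ratio on any finite set of coordinates is at most $e^\epsilon$. The privacy inequality extends to all measurable events by the monotone class theorem.

Induction on the level gives $\mathbb E|\eta_{i,p}(j)|\le s\sum_{l\ge0}(3/4)^l=4s$. Next, $\lambda^{k-1}\le\sqrt e\,\rho^{(k-1)/2}$ for $k\le T$. This is immediate if $\tau=T$, and otherwise follows from $e^{1-\rho}\le1/\rho$. Since $H<2\tau$ and $4224\sqrt e<7000$, we obtain (12). ∎

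### C. Characterizing the Optimal Error

Let $\beta_*=N\beta/\epsilon$. The central estimator processes each received vector by

$$\hat y(k)=\begin{cases}\tilde y(k)/\max\{1,\|\tilde y(k)\|_1\},&\beta_*\tau\le\rho,\\ \mathbf 1/N,&\beta_*\tau>\rho.\end{cases} \tag{13}$$

This step preserves privacy.

**Theorem 3.8:** Under A1, for all $\beta>0$, $1\le T\le\infty$ and $0<\epsilon\le1$,

$$\frac{c_0}{14}\,\Phi(N\beta/\epsilon)\le\mathcal E\le42000\,\Phi(N\beta/\epsilon).$$

In particular, $\mathcal E\asymp\Delta_{N\beta/\epsilon}$. The mechanism (11), followed by (13), satisfies the upper bound.

*Proof:* Put $\theta_*=\theta(\beta_*)$. Suppose first that $\beta_*\tau\le\rho$. The rescaling in (13) moves $\tilde y(k)$ by at most $\|n(k)\|_1$ and leaves a vector of $\ell_1$ norm at most one. The error at time $k$ is thus at most $2\min\{1,\|n(k)\|_1\}$. By (12), its mean is at most $14000\min\{1,\theta_*\rho^{(k-1)/2}\}$.

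If $\beta_*\tau>\rho$, then $\theta_*=\sqrt N\rho$. The error at time $k$ is at most $\min\{2,\sqrt N\rho^k\}$, which obeys the same estimate. Lemma 3.1 gives the upper bound in both cases.

For the lower bound, consider any $\epsilon$-DP mechanism, and take $\mathcal F$ and $m$ from Lemma 3.3 at radius $\beta_*$. Any two members of $\mathcal F$ differ by at most $\beta m/(8\epsilon)$ in spectral norm. By convexity, they are joined within $\mathcal P$ by $\lfloor m/(8\epsilon)\rfloor+1$ steps of norm less than $\beta$. The probabilities that they assign to an event therefore differ by a factor of at most $e^{m/8+1}$.

For $P\in\mathcal F$, let $B_P$ be the open $\ell_1$ ball of radius $c_0\Phi(\beta_*)/2$ around the trajectory $y_P$. These balls are disjoint. Let $\alpha=\max_{P\in\mathcal F}\mathbb P[\hat y_P\notin B_P]$ and fix $Q\in\mathcal F$. Since $|\mathcal F|-1\ge e^{m/8}/2$,

$$\alpha\ge\sum_{P\in\mathcal F\setminus\{Q\}}\mathbb P[\hat y_Q\in B_P]\ge(|\mathcal F|-1)e^{-m/8-1}(1-\alpha)\ge\frac{1-\alpha}{2e}.$$

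Thus $\alpha\ge1/7$, and the error is at least $c_0\Phi(\beta_*)/14$. ∎

We finally show that filtering cannot bring the white mechanism to this accuracy.

**Proposition 3.9:** Under A1, let $T<\infty$, $\rho\ge1/2$ and $(N\tau)^{3/2}\beta\le\epsilon\le1$. Every estimate computed from an $\epsilon$-DP white mechanism has error at least $c_1\sqrt\tau\,\mathcal E$, where $c_1>0$ is absolute.

*Proof:* In this range, $\Phi(\beta)=\sqrt N\beta\tau^2$ and $\mathcal E\asymp\sqrt N\beta_*\tau^2$. By Theorem 3.4, the white noise has scale $c\ge c_0\sqrt N\beta\tau^2/\epsilon$.

Use Lemma 3.2 with $a=a_*$ and $\delta=c_0\sqrt\tau\beta_*/2$, which is at most $c_0/(2\tau\sqrt N)$. By (3), flipping $\sigma_i$ changes only the outputs of agents $2i-1$ and $2i$. Each changes by $\psi_k\le k\delta\rho^{k-1}/\sqrt N$ at time $k$.

The Kullback–Leibler divergence between $Lap(c)$ and its shift by $\mu$ is $|\mu|/c+e^{-|\mu|/c}-1\le\mu^2/(2c^2)$. By Lemma 3.1, the divergence caused by one flip is therefore at most

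$$\frac{\delta^2}{Nc^2}\sum_{k=1}^Tk^2\rho^{2k-2}\le\frac{4\delta^2\tau^3}{Nc^2}\le1 .$$

Pinsker's inequality bounds the corresponding total variation distance by $3/4$.

We finish with Assouad's argument [14]. The two possible trajectories of agents $2i-1,2i$ are at $\ell_1$ distance $D=2\sum_k\psi_k$. Averaged over the two values of $\sigma_i$, any estimate has expected error at least $(D/2)(1-3/4)=D/8$ on these agents. Averaging over $\sigma$ and summing over $i$ gives error at least $mD/8$. By (4),

$$\frac{mD}{8}\ge\frac{\sqrt N\delta\tau^2}{1024}=\frac{c_0}{2048}\sqrt\tau\cdot\sqrt N\beta_*\tau^2 .\qquad∎$$

**Remark 3.10:** In the range of Proposition 3.9, the optimal error has order $N^{3/2}\beta\tau^2/\epsilon$. Unfiltered white noise calibrated by (1) has error of order $TN^2\beta\tau^2/\epsilon$, which is larger by a factor of order $T\sqrt N$.

## IV. Numerical Results

The values below are evaluations of the bounds. The example in [1] has $N=4$, $\rho=0.7$ and, in our indexing, $T=99$. There (1) is about $66.7\beta$, whereas $\bar\Delta_\beta\le19.25\beta$. For $\beta=10^{-3}$, (7) also gives $\Delta_\beta\ge19.1\beta$. The new calibration is then within one percent of the least white noise that ensures privacy.

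For a larger network, take $N=10^4$ and $\beta=0.1$ with the same $\rho$ and $T$. Then (1) exceeds $22000$, whereas $\bar\Delta_\beta<30.4$.

The constants in Theorems 3.7 and 3.8 are large and have not been optimized. Those theorems establish the optimal dependence on the parameters, and do not imply a numerical gain over white noise in small examples.

## V. Conclusion

For symmetric consensus networks with a known spectral bound, we determined the sensitivity of the impulse response up to absolute constants. For $\epsilon\le1$, we showed that the least worst-case $\ell_1$ error of an $\epsilon$-DP release has the order of the sensitivity at radius $N\beta/\epsilon$. Independent agents attain it with time-correlated noise, while white Laplace noise in general does not. Our lower bounds range over all topologies satisfying A1, so a publicly known sparsity pattern may permit less noise. That case, and the optimal accuracy of eigenvalue estimation, are not addressed here.
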